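# Short Proofs for the Generalizability of Memorization Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Gao, Zhang and Miao studied when a ReLU network that fits an i.i.d. sample from two separated classes must generalize. Their main result has four parts, and we give shorter proofs of all four at full strength. Most of the saving comes from two explicit networks. The first compares a projection of its input with an orbit of the tent map, and replaces the bit extraction used for memorization with about $\sqrt N$ parameters. The second computes the nearest neighbor rule. An alternating series gives the obstruction for narrow networks, and an argument with five points gives the hardness result. Several statements become stronger along the way. For example, the small memorization network has width 4 instead of 6 and is found deterministically.

## 1 Introduction

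A network memorizes a finite dataset if it classifies every point of it correctly. For separated data, the number of parameters known to suffice has fallen from linear in the sample size $N$ [2] to about $N^{2/3}$ [3] and then about $\sqrt N$ [4]. Yu, Gao, Zhang and Miao [1] asked how such networks behave on new data. Their answer consists of Theorems 1.1, 1.2, 1.3 and 1.5 of [1]. We reprove the formal versions of all four, without using any result of [1].

The first part concerns the size of a memorization network.

**Theorem 1.1 (informal; see Section 4).** *A sample of size $N$ from a separated distribution $\mathcal D$ can be memorized with constant width and depth about $\sqrt N$. It can also be memorized with a number $N_{\mathcal D}$ of parameters that does not depend on $N$.*

The second part says that memorization alone does not give generalization.

**Theorem 1.2 (informal; see Section 5).** *For some separated distribution, every network narrower than the input dimension has accuracy at most $0.51$. For every separated distribution of bounded density, some memorization network with about $\sqrt N$ parameters has accuracy at most $0.51$.*

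The third part determines the sample complexity.

**Theorem 1.3 (informal; see Section 6).** *In the worst case, every memorization algorithm needs about $N_{\mathcal D}^2$ samples. This many suffice for algorithms that use at most $N_{\mathcal D}$ parameters, but none of those runs in polynomial time unless $\mathrm P=\mathrm{NP}$.*

The last part restores efficiency by allowing more parameters.

**Theorem 1.4 (informal; see Section 7).** *A polynomial-time memorization algorithm generalizes from about $S_{\mathcal D}$ samples, where $S_{\mathcal D}$ is a covering number of $\mathcal D$.*

**Main contributions.** The table shows what each proof replaces.

| Theorem of [1] | Proof in [1] | Proof here |
|---|---|---|
| 4.1 | Spherical anti-concentration; lookup, digit extraction and matching networks | Sign flips and one formula, (A.3) |
| 4.3 | A cited robust memorization theorem | Nearest neighbor rule on a net |
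| 5.1 | Eight lemmas on projections and volumes | An alternating series |
| 5.3 | A second projection analysis and a second lookup network | Formula (A.3) with a smaller tolerance |
| 6.1 | Enumeration of labelings and binomial estimates | Hoeffding's inequality |
| 6.5(1) | Cited VC bounds for networks | A direct count of sign patterns |
| 6.5(2) | Characterization of small networks; reversible 6-SAT | Set splitting and five alternating labels |
| 7.3 | Shifted polytopes, a trigonometric estimate and a case analysis | Triangle inequality and a union bound |

## 2 Related work

**Memorization.** The closest construction to ours is that of Vardi, Yehudai and Shamir [4]. They project the data to a line, cut it into blocks, store each block in one number, and extract the digits of that number. Both [1] and the recent width–depth tradeoff of Yang and Yang [5] follow this plan. We keep the projection and the blocks, but extract no digits.

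The tools we use instead have earlier sources. Iterated tent maps in ReLU networks go back to Telgarsky [6]. That one chaotic orbit can approximately follow any finite list is classical, and Piantadosi [7] used it to fit data. Tent-map orbits also encode the centers of cones in a qualitative construction for recurrent networks [8, Appendix C]. Our projection is a local-search form of Bang's lemma [9], and we treat neurons as registers, as in [10].

**Nearest neighbors.** The geometric step of Appendix G is the property of mutually-labeling balls in Dasgupta and So [11]. The use of a net in Appendix B follows Gottlieb, Kontorovich and Nisnevitch [12]. Computing a minimum by a tree of ReLUs is standard [13], as is bounding the mass of the cells missed by a sample [14, Chapter 19]. Our observation is that these facts already give two of the theorems of [1].

**Sample complexity and hardness.** Appendix E is the usual no-free-lunch argument [14, Chapter 5], which also underlies the proof in [1]. The counting method in Appendix F is that of Goldberg and Jerrum [15]. The reduction there adapts the set splitting encoding of Blum and Rivest [16], and takes the threshold of $n+8$ parameters from [1]. As in [1], Appendix C uses a radial distribution and a direction in the kernel of the first layer.

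## 3 Notation

Constants in $O(\cdot)$ are absolute, and logarithms inside $O(\cdot)$ are read as at least 1. The norm $\|\cdot\|$ is Euclidean.

### 3.1 Networks

Let $\sigma(s)=\max(s,0)$. A network $\mathcal F:\mathbb R^n\to\mathbb R$ is a composition of affine maps, with $\sigma$ applied coordinatewise between consecutive maps. If its layer sizes are $n_0=n,n_1,\dots,n_{L+1}=1$, then its depth is $L+1$, its width is the largest hidden layer size, and
$$\operatorname{para}(\mathcal F)=\sum_{l=0}^{L}(n_l+1)n_{l+1}.$$
Zero weights are counted. This is the count used in the hardness proof of [1]. The formula displayed in [1, Section 3.1] exceeds it by exactly $n-1$, which affects none of the theorems. The value $\operatorname{Sgn}(0)$ may be any fixed element of $\{-1,0,1\}$.

### 3.2 Distributions

For a distribution $\mathcal D$ on $[0,1]^n\times\{-1,1\}$, let $X_y$ be the support of class $y$. We write $\mathcal D\in\mathcal D(n,c)$ if $\operatorname{dist}(X_1,X_{-1})\ge c>0$. We assume $c\le\sqrt n$, which is automatic when both classes are present. The accuracy of $\mathcal F$ is
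$$A_{\mathcal D}(\mathcal F)=\mathbb P_{(x,y)\sim\mathcal D}(\operatorname{Sgn}\mathcal F(x)=y).$$
An i.i.d. sample is written $\mathcal D_{tr}=\{(x_i,y_i)\}_{i=1}^N\sim\mathcal D^N$. We ignore the null event that some $x_i\notin X_{y_i}$.

### 3.3 Memorization

A network *memorizes* a dataset if $\operatorname{Sgn}\mathcal F(x_i)=y_i$ for all $i$. A *memorization algorithm* $\mathcal L$ returns such a network for each consistently labeled finite dataset. It is *efficient* if, on rational data, its running time is polynomial in the bit size.

The *memorization parameter complexity* $N_{\mathcal D}$ is the least $m$ such that, for every $N$, almost every $\mathcal D_{tr}\sim\mathcal D^N$ can be memorized with at most $m$ parameters. Counting the first layer gives $N_{\mathcal D}\ge n+1$.

## 4 Small memorization networks for separated data

### 4.1 About $\sqrt N$ parameters

**Theorem 4.1 (cf. [1, Theorem 4.1]).** *There is a deterministic efficient memorization algorithm with the following property. Given $N$ labeled points of $[0,1]^n$ with opposite labels at distance at least $c$, it returns a network of width 4 and depth $O(\sqrt N\ln(Nn/c))$. In particular, this applies to $\mathcal D_{tr}\sim\mathcal D^N$ for $\mathcal D\in\mathcal D(n,c)$.*

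**Proof idea.** *Project to a line and divide the positive points into $\sqrt N$ blocks. For each block, one orbit of an iterated tent map passes near all its points. The network selects that orbit and tests whether it passes near the input. See Appendix A.*

**Remark 4.2.** Adding two idle neurons per layer gives the width 6 stated in [1]. The number of parameters is $O(n+\sqrt N\ln(Nn/c))$, where the term $n$ is the unavoidable cost of the first layer.

### 4.2 A number of parameters independent of $N$

**Theorem 4.3 (cf. [1, Theorem 4.3]).** *There is an efficient memorization algorithm whose output on any sample from any $\mathcal D\in\mathcal D(n,c)$ has $O(Qn+Q^2)$ parameters, where $Q=(\lfloor\sqrt n/c\rfloor+1)^n$. Hence $N_{\mathcal D}$ is finite.*

**Proof idea.** *Apply the nearest neighbor rule to a maximal separated subset of the sample. See Appendix B.*

## 5 Network structures that can fail to generalize

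The first obstruction is small width. It appears in every dimension greater than the width, whereas [1] asserts it for some such dimension.

**Theorem 5.1 (cf. [1, Theorem 5.1]).** *For all integers $n>w\ge1$, there are $c>0$ and $\mathcal D\in\mathcal D(n,c)$ such that every network $\mathcal F$ of width at most $w$ has $A_{\mathcal D}(\mathcal F)\le0.51$.*

**Proof idea.** *A narrow network is constant along a family of parallel lines. Thin concentric shells with alternating labels are nearly balanced on every line. See Appendix C.*

The second obstruction applies to all distributions of the following kind.

**Definition 5.2.** A distribution has *density $r$* if $\mathbb P(x\in A)\le r\operatorname{vol}(A)$ for all closed $A\subset[0,1]^n$. Necessarily $r\ge1$.

**Theorem 5.3 (cf. [1, Theorem 5.3]).** *If $\mathcal D\in\mathcal D(n,c)$ has density $r$, then every $\mathcal D_{tr}\sim\mathcal D^N$ is memorized by a network $\mathcal F$ with $O(n+\sqrt N\ln(Nnr/c))$ parameters and $A_{\mathcal D}(\mathcal F)\le0.51$.*

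**Proof idea.** *The network of Theorem 4.1 is negative outside $N$ slabs, and the slabs can be made thin. See Appendix D.*

## 6 Sample complexity of memorization

### 6.1 Lower bound

**Theorem 6.1 (cf. [1, Theorem 6.1]).** *There is an absolute constant $\kappa>0$ with the following property. Let $\mathcal L$ be a memorization algorithm, and let $\epsilon,\delta\in(0,1)$ satisfy $\theta=1-2\epsilon-\delta>0$. For every sufficiently large $n$, there is $\mathcal D\in\mathcal D(n,1/3)$ such that*
$$\mathbb P_{\mathcal D_{tr}\sim\mathcal D^N}\big(A_{\mathcal D}(\mathcal L(\mathcal D_{tr}))\ge1-\epsilon\big)<1-\delta\qquad\text{for all }1\le N\le\theta4^n,$$
*and $\lfloor\theta4^n\rfloor\ge\kappa\theta N_{\mathcal D}^2/\ln^2N_{\mathcal D}$.*

**Proof idea.** *Label a grid at random. The unseen labels cannot be predicted, and Theorem 4.1 bounds $N_{\mathcal D}$. See Appendix E.*

**Remark 6.2.** Taking $N=\lfloor\theta4^n\rfloor$ shows that the condition $N\ge\kappa\theta N_{\mathcal D}^2/\ln^2N_{\mathcal D}$ guarantees generalization for no algorithm. This is the formulation in [1]. The exponential bound of [1, Corollary 6.4] also follows, with $c=1/3$.

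### 6.2 Algorithms with at most $N_{\mathcal D}$ parameters

**Theorem 6.3 (cf. [1, Theorem 6.5]).** *Let $\mathcal L$ be a memorization algorithm such that $\operatorname{para}(\mathcal L(\mathcal D_{tr}))\le N_{\mathcal D}$ almost surely, for all $n,c,N$ and $\mathcal D\in\mathcal D(n,c)$.*

*(1) For an absolute constant $\kappa'$ and all $\epsilon,\delta\in(0,1)$, the output has accuracy at least $1-\epsilon$ with probability at least $1-\delta$ whenever*
$$N\ge\kappa'\,\frac{N_{\mathcal D}^2+N_{\mathcal D}\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}.$$

*(2) If $\mathrm P\ne\mathrm{NP}$, then $\mathcal L$ is not efficient.*

The threshold in (1) is at most a constant times the threshold $N_{\mathcal D}^2\ln(N_{\mathcal D}/(\epsilon^2\delta))/\epsilon^2$ of [1].

**Proof idea.** *For (1), count sign patterns. For (2), a network with $n+8$ parameters depends on a single linear form, and it cannot fit five alternating labels along that form. See Appendix F.*

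## 7 An efficient memorization algorithm that generalizes

**Definition 7.1.** To each $z\in X_y$ attach the closed ball with center $z$ and radius $\operatorname{dist}(z,X_{-y})/3.1$. Let $S_{\mathcal D}$ be the least number of these balls that cover $X_1\cup X_{-1}$. It is finite by compactness. If one class is empty, $S_{\mathcal D}=1$.

**Theorem 7.2 (cf. [1, Theorem 7.3]).** *There is an efficient memorization algorithm whose output has $O(Nn+N^2)$, and hence $O(N^2n)$, parameters. For every $\mathcal D\in\mathcal D(n,c)$ and $\epsilon,\delta\in(0,1)$, its output has accuracy at least $1-\epsilon$ with probability at least $1-\delta$ whenever*
$$N\ge\frac{S_{\mathcal D}\ln(S_{\mathcal D}/\delta)}{\epsilon}.$$

**Proof idea.** *The nearest neighbor rule is correct on every ball of the cover that contains a sample point. See Appendix G.*

## 8 Conclusion

The four main theorems of [1] can be proved without digit extraction, robust memorization or specially built polytopes. One tent-map formula gives the small memorization network, the network that fails to generalize, and the estimate of $N_{\mathcal D}$ in the lower bound. The nearest neighbor rule gives the other two constructions.

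**Limitations and future work.** Our nearest neighbor network has depth $O(\log N)$, whereas the network built in [1] has depth 3. Depth is not part of the statement of that theorem. The logarithmic gap between Theorems 6.1 and 6.3 remains, and we do not address the conjecture of [1] on efficient learning from about $N_{\mathcal D}^2$ samples.

## References

[1] L. Yu, X.-S. Gao, L. Zhang, Y. Miao. Generalizability of memorization neural networks. NeurIPS, 2024. arXiv:2411.00372.

[2] E. Baum. On the capabilities of multilayer perceptrons. J. Complexity 4, 1988.

[3] S. Park, J. Lee, C. Yun, J. Shin. Provable memorization via deep neural networks using sub-linear parameters. COLT, 2021.

[4] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.

[5] X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.

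[6] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[7] S. Piantadosi. One parameter is always enough. AIP Advances 8, 2018.

[8] Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035, 2026.

[9] T. Bang. A solution of the "plank problem". Proc. Amer. Math. Soc. 2, 1951.

[10] P. Kidger, T. Lyons. Universal approximation with deep narrow networks. COLT, 2020.

[11] S. Dasgupta, G. So. Online consistency of the nearest neighbor rule. NeurIPS, 2024. arXiv:2410.23644.

[12] L.-A. Gottlieb, A. Kontorovich, P. Nisnevitch. Near-optimal sample compression for nearest neighbors. NeurIPS, 2014.

[13] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.

[14] S. Shalev-Shwartz, S. Ben-David. Understanding Machine Learning. Cambridge University Press, 2014.

[15] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18, 1995.

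[16] A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. Neural Networks 5, 1992.

[17] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133, 1968.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM 36, 1989.

[19] M. Garey, D. Johnson. Computers and Intractability. Freeman, 1979.

## Appendix A. Proof of Theorem 4.1

### A.1 Projection to a line

**Lemma A.1.** *For a dataset as in Theorem 4.1, one can compute in deterministic polynomial time an affine map $t:[0,1]^n\to[0,1]$ such that*
$$|t(x_i)-t(x_j)|\ge\frac{c}{4n^{3/2}N^2}\qquad\text{whenever }y_i\ne y_j.$$
*Moreover, some coordinate has a coefficient of absolute value at least $1/(2n)$ in $t$.*

*Proof.* If only one label occurs, let $t$ be the first coordinate. Otherwise, list the vectors $(x_i-x_j)/\|x_i-x_j\|_\infty$ with $y_i=1$ and $y_j=-1$ as $d_1,\dots,d_M$. Then $M\le N^2$ and $\|d_p\|\ge\|d_p\|_\infty=1$.

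Let $u=\sum_p s_pd_p$, initially with all signs $s_p=1$. While some $p$ has $|\langle u,d_p\rangle|<1/2$, flip $s_p$. The flip increases $\|u\|^2$ by
$$4\|d_p\|^2-4s_p\langle u,d_p\rangle>2.$$
Since always $\|u\|_\infty\le N^2$, there are at most $nN^4$ flips. At the end, every oppositely labeled pair satisfies
$$|\langle u,x_i-x_j\rangle|\ge\tfrac12\|x_i-x_j\|_\infty\ge\frac{c}{2\sqrt n}.$$
Take $t(x)=\frac12+\frac{\langle u,x\rangle}{2\|u\|_1}$. Both claims follow from $\|u\|_1\le n\|u\|_\infty\le nN^2$. ∎

### A.2 Recognizing a finite set on the line

**Lemma A.2.** *Let $P\subset[0,1]$ have at most $N$ points, and let $\eta=2^{-q}$ for an integer $q\ge1$. There is a network $f$ of width 4 and depth $O(q\sqrt N)$ that is positive on $P$ and negative at every $s\in[0,1]$ with $\operatorname{dist}(s,P)\ge3\eta$. For rational $P$, it can be computed in time polynomial in $q$ and the bit size of $P$.*

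*Proof.* If $P$ is empty, take $f=-1$. Otherwise let $k=\lceil\sqrt{|P|}\,\rceil$. Cut $P$, in increasing order, into nonempty blocks $P_1,\dots,P_B$ of at most $k$ points each, with $B\le k$.

**Step 1: One number per block.** The tent map $T(v)=|2v-1|$ sends each half of $[0,1]$ affinely onto $[0,1]$. Hence its $q$-th iterate $R$ sends each interval $[i\eta,(i+1)\eta]$, $0\le i<2^q$, affinely onto $[0,1]$.

List $P_b$ as $a_0,\dots,a_{k-1}$, repeating points if needed. Put $z_k=0$. For $j=k-1,\dots,0$, take one of these intervals that contains $a_j$, and choose $z_j$ in it with $R(z_j)=z_{j+1}$. Then $v_b=z_0$ satisfies
$$|R^j(v_b)-a_j|\le\eta\qquad(0\le j<k).\tag{A.1}$$

**Step 2: The formula.** Let $p_b=\max P_b$, and let $\rho$ be the minimum of $\eta$ and the gaps between consecutive points of $P$. Define the staircase
$$g(s)=v_1+\sum_{b=1}^{B-1}\frac{v_{b+1}-v_b}{\rho}\big(\sigma(s-p_b)-\sigma(s-p_b-\rho)\big).\tag{A.2}$$
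It takes values in $[0,1]$ and equals $v_b$ on $P_b$. Outside the disjoint intervals $(p_b,p_b+\rho)$, its value is one of $v_1,\dots,v_B$. With the hat function
$$\Lambda(a)=\max(0,2\eta-|a|)=\sigma(a+2\eta)+\sigma(a-2\eta)-2\sigma(a),$$
set
$$f(s)=-\frac\eta2+\sum_{j=0}^{k-1}\Lambda\big(s-R^j(g(s))\big).\tag{A.3}$$

If $s\in P$, then one summand is at least $\eta$ by (A.1), so $f(s)>0$. If $\operatorname{dist}(s,P)\ge3\eta$, then $g(s)$ is some $v_b$. By (A.1), each $R^j(g(s))$ is within $\eta$ of $P$, and so at least $2\eta$ from $s$. All summands vanish, and $f(s)<0$.

**Step 3: The network.** Keep three nonnegative registers $(s,v,h)$, initially $(s,v_1,0)$. A hidden layer of width 4 can carry all three and compute one more ReLU of an affine function of them. Any affine update of the registers from these four values is absorbed into the next layer.

First add the terms of (A.2) to $v$, one ReLU per layer. Then repeat the following $k$ times:

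1. Add $\Lambda(s-v)$ to $h$, using three layers.
2. Replace $v$ by $R(v)$, using $q$ layers, each computing $T(v)=2\sigma(2v-1)-(2v-1)$.

Output $h-\eta/2$. In each sum, add the ReLUs with positive coefficients first. The register then rises and afterwards falls to a nonnegative final value, so it is never negative. This computes (A.3) on $[0,1]$ with at most $k(q+5)$ hidden layers.

Finally, each $z_j$ has the form $\eta(i+z_{j+1})$ or $\eta(i+1-z_{j+1})$. It is therefore a multiple of $2^{-kq}$, and all weights are computed in polynomial time. ∎

### A.3 Proof of the theorem

Take $t$ from Lemma A.1 and let $P=\{t(x_i):y_i=1\}$. Let $q\ge1$ be least such that $3\cdot2^{-q}\le|t(x_i)-t(x_j)|$ whenever $y_i\ne y_j$. Since $n^{3/2}N^2/c\le(Nn/c)^2$, we have $q=O(\ln(Nn/c))$.

With $f$ from Lemma A.2, the network $\mathcal F=f\circ t$ memorizes the data. The map $t$ is absorbed into the first layer, so the width and depth are those of $f$. ∎

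## Appendix B. Proof of Theorem 4.3

For a nonempty labeled set $Z$, let $d_y(x)$ be the distance from $x$ to the points of $Z$ with label $y$. The distance to the empty set is infinite.

**Lemma B.1.** *If $|Z|=M$, one can compute in polynomial time a network $\mathcal F_Z$ with $O(Mn+M^2)$ parameters such that $\operatorname{Sgn}\mathcal F_Z(x)=y$ whenever $d_y(x)<d_{-y}(x)$.*

*Proof.* If only one label occurs, use a constant. Otherwise take
$$\mathcal F_Z(x)=d_{-1}(x)^2-d_1(x)^2=\min_{(z,-1)\in Z}\big(\|z\|^2-2\langle z,x\rangle\big)-\min_{(z,1)\in Z}\big(\|z\|^2-2\langle z,x\rangle\big).$$
By repeating entries, pad both lists of affine functions to length $K$, the least power of two with $K\ge M$. Since $\min(a,b)=\sigma(a)-\sigma(-a)-\sigma(a-b)$, one layer halves both lists. The hidden layers have sizes $3K,3K/2,\dots,6$, which gives $O(Kn+K^2)$ parameters. ∎

*Proof of the theorem.* If the sample has only one label, return a constant. Otherwise let $c_0\ge c$ be the least distance between oppositely labeled sample points. Greedily choose a maximal subset $Z$ of the sample with pairwise distances at least $c_0$.

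Each sample point is at distance less than $c_0$ from some point of $Z$, and at least $c_0$ from every sample point of the opposite label. Hence $\mathcal F_Z$ memorizes the sample. The cube splits into $Q$ subcubes of diameter less than $c$, each containing at most one point of $Z$. So $|Z|\le Q$. ∎

## Appendix C. Proof of Theorem 5.1

We work in the unit ball $B\subset\mathbb R^n$, whose volume is denoted by $V_n$. For a positive integer $K$, label its points by
$$y(x)=(-1)^{\lfloor K\|x\|^2\rfloor}.$$

**Step 1: Every chord is nearly balanced.** Parametrize a chord by $z+su$, with $\|u\|=1$ and $z\perp u$. Its half $s\ge0$ is divided into intervals of alternating labels, with right endpoints
$$\sqrt{j/K-\|z\|^2},\qquad j\in\mathbb Z,\quad K\|z\|^2<j\le K.$$
By concavity of the square root, each interval has length at most $K^{-1/2}$, and the lengths decrease from the second interval on. Their alternating sum therefore has absolute value at most $2K^{-1/2}$. By symmetry, the integral of $y$ over the whole chord has absolute value at most $4K^{-1/2}$.

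**Step 2: Narrow networks have small correlation with $y$.** If $\mathcal F$ has width at most $w<n$, its first weight matrix has a unit vector $u$ in its kernel. So $\mathcal F$ is constant on each chord parallel to $u$. For $x$ uniform in $B$, Fubini's theorem gives
$$\big|\mathbb E[y(x)\operatorname{Sgn}\mathcal F(x)]\big|\le\frac{4V_{n-1}}{V_n\sqrt K}.$$
Fix $K$, depending only on $n$, so that the right side is at most $0.01$. Then every such $\mathcal F$ has accuracy at most $0.505$.

**Step 3: Separate the classes.** Delete the points within distance $c$ of the spheres $\|x\|^2=j/K$, $1\le j\le K$. Choose $c>0$ so small that the deleted mass is at most $0.005$. Opposite labels are now at distance at least $2c$. Under the uniform distribution on what remains, the accuracy is at most $0.505/0.995<0.51$.

The map $x\mapsto(x+\mathbf 1)/2$ carries this distribution to a member of $\mathcal D(n,c)$. Composing a network with this map does not change its width. ∎

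## Appendix D. Proof of Theorem 5.3

By symmetry between the labels, assume $\mathbb P(y=-1)\le1/2$. Use the construction of Section A.3, increasing $q$ if necessary until $\eta=2^{-q}$ satisfies $12nNr\eta\le0.01$. Then $q=O(\ln(Nnr/c))$, so $\mathcal F=f\circ t$ is a memorization network of the required size.

On the cube, $\mathcal F$ is negative outside the at most $N$ slabs $\{x:|t(x)-p|\le3\eta\}$, $p\in P$. Integrate along a coordinate whose coefficient in $t$ has absolute value at least $1/(2n)$. This shows that each slab has volume at most $12n\eta$ within the cube. Hence
$$A_{\mathcal D}(\mathcal F)\le\mathbb P(y=-1)+12nNr\eta\le0.51.\qquad∎$$

## Appendix E. Proof of Theorem 6.1

Give the $k=4^n$ points of $\{0,\frac13,\frac23,1\}^n$ independent uniform labels. Let $\mathcal D$ be uniform on the labeled grid.

Fix $N\le\theta k$ and condition on the labeled sample, which fixes $\mathcal L(\mathcal D_{tr})$. At least $(2\epsilon+\delta)k$ grid points are unseen. Their labels remain independent and uniform, so they are misclassified independently, each with probability at least $1/2$. The expected number of errors is therefore at least $\epsilon k+\delta k/2$. By Hoeffding's inequality, the probability of at most $\epsilon k$ errors is at most $e^{-\delta^2k/2}$.

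Thus the sum of the success probabilities over $1\le N\le\theta k$ has mean at most $ke^{-\delta^2k/2}$ over the labelings. For large $n$ this is less than $1-\delta$, so some labeling satisfies the first assertion.

Theorem 4.1, applied to the whole labeled grid, gives $N_{\mathcal D}\le C\sqrt k\ln k$ for an absolute constant $C\ge1$. For $n\ge2$ we have $N_{\mathcal D}\ge3$, and $x/\ln x$ increases for $x\ge3$. Hence
$$\frac{N_{\mathcal D}}{\ln N_{\mathcal D}}\le\frac{C\sqrt k\ln k}{\ln(C\sqrt k\ln k)}\le2C\sqrt k.$$
Since $\lfloor\theta k\rfloor\ge\theta k/2$ for large $n$, the second assertion holds with $\kappa=1/(8C^2)$. ∎

## Appendix F. Proof of Theorem 6.3

We use three classical facts, none of which concerns neural networks.

**Fact 1** (Warren [17], in the form of [15, Corollary 2.1]). Let $M\ge m$ and $d\ge1$. Any $M$ real polynomials of degree at most $d$ in $m$ variables realize at most $(8edM/m)^m$ sign vectors in $\{-1,0,1\}^M$.

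**Fact 2** (double sampling [18]). Suppose a family of sets cuts out at most $\Pi$ subsets of any $2N$ points, where $N\ge8/\epsilon$. The probability that $N$ i.i.d. points all miss some member of mass greater than $\epsilon$ is at most $2\Pi\,2^{-\epsilon N/2}$. The usual measurability hypothesis holds for the semialgebraic families used below.

**Fact 3** (set splitting, due to Lovász; [19, problem SP4]). Given subsets of $\{1,\dots,n\}$ of size two or three, it is NP-complete to decide whether some two-coloring leaves none of them monochromatic.

### F.1 The sample bound

Let $m=N_{\mathcal D}$. A network with at most $m$ parameters has at most $m$ non-input neurons, since each has a bias. So there are at most $2^m$ possible lists of layer sizes. Fix one, and regard its parameters as $m$ real variables, some possibly unused.

Fix an input $x$ and prescribe which hidden neurons are active. The preactivation of each neuron, including the output, is then a polynomial of degree at most $m$ in the parameters. Over all prescriptions we get at most $m2^m$ polynomials. Their signs determine the true activation pattern layer by layer, and hence determine $\operatorname{Sgn}\mathcal F(x)$.

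By Fact 1 with $M=2Nm2^m$, networks with at most $m$ parameters give at most
$$\Pi=2^m(16eNm2^m)^m$$
sign vectors on any $2N$ inputs. Thus $\ln(2\Pi)\le Cm^2+m\ln N$ for an absolute constant $C$.

Apply Fact 2 to the error sets $\{(x,y):\operatorname{Sgn}\mathcal F(x)\ne y\}$. The sample misses the error set of every network that memorizes it. Using $(\ln2)/2>1/3$ and $\ln N\le\frac{\epsilon N}{6m}+\ln\frac{6m}{\epsilon}$, the failure probability is at most
$$\exp\Big(Cm^2+m\ln\frac{6m}{\epsilon}-\frac{\epsilon N}{6}\Big).$$
For a large enough absolute constant $\kappa'$, the condition in (1) makes this at most $\delta$. ∎

### F.2 Hardness

Take a set splitting instance, adding unused elements so that $n\ge4$. Form a dataset $Z$ as follows:

- The signed basis vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_n$ have label $-1$.
- The origin has label $1$. So does the centroid $p_E=|E|^{-1}\sum_{i\in E}\mathbf e_i$ of each given set $E$.

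The map $x\mapsto(x+\mathbf 1)/2$ moves $Z$ into the unit cube without changing network sizes, so we keep the present coordinates.

**Claim.** *The instance has a valid coloring if and only if $Z$ can be memorized with at most $n+8$ parameters.*

Let $a\in\{-1,1\}^n$ be a valid coloring. Then $|\langle a,p_E\rangle|\le1/3$ for each $E$, so $\frac12-|\langle a,x\rangle|$ has the correct sign on $Z$. On $[-1,1]^n$ this function equals
$$\tfrac12-\sigma(s-n)-\sigma(n-s),\qquad s=\sigma(\langle a,x\rangle+n).$$
This network has layer sizes $n,1,2,1$, and so has $n+8$ parameters.

Conversely, let $\mathcal F$ memorize $Z$ with at most $n+8$ parameters. Two neurons in the first layer would force at least $2n+5>n+8$ parameters. So $\mathcal F(x)=h(\langle a,x\rangle)$ for some $a\in\mathbb R^n$, and at most seven parameters follow the first layer.

If all hidden layers have one neuron, then $h$ is monotone. Otherwise, a wider layer costs at least four parameters and the next layer at least three, so the sizes are exactly $n,1,2,1$. In that case $h$ is a monotone function followed by a function with at most three linear pieces. Either way, $\mathbb R$ splits into at most three intervals on which $h$ is monotone.

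Color $i$ according to whether $a_i\ge0$, and suppose some $E$ is monochromatic. Negating $a$ and reflecting $h$ if necessary, assume $a_i\ge0$ on $E$. Let $a_i$ and $a_j$ be the least and greatest of these values. The five points
$$-\mathbf e_i,\quad0,\quad\mathbf e_i,\quad p_E,\quad\mathbf e_j$$
have nondecreasing inner products with $a$, and their labels are $-,+,-,+,-$. So $h$ must rise, fall, rise and fall, which requires four intervals of monotonicity. This contradiction proves the claim.

Now let $\mathcal D$ be uniform on $Z$. Its classes are finite and disjoint, hence separated. Every sample is contained in $Z$, and a sample of size $|Z|$ equals $Z$ with positive probability. Therefore $N_{\mathcal D}$ is the least size of a network memorizing $Z$, and $\operatorname{para}(\mathcal L(Z))=N_{\mathcal D}$. By the claim, comparing this number with $n+8$ decides the instance. If $\mathcal L$ is efficient, Fact 3 gives $\mathrm P=\mathrm{NP}$. ∎

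## Appendix G. Proof of Theorem 7.2

Return the network $\mathcal F_Z$ of Lemma B.1 with $Z=\mathcal D_{tr}$. It memorizes the sample, has the stated size, and is computed in polynomial time. If $\mathcal D$ has only one class, its accuracy is 1. Otherwise, fix a cover by $S=S_{\mathcal D}$ balls as in Definition 7.1.

Consider a ball of the cover with center $z\in X_y$ and radius $\rho$. Its diameter is $2\rho$. Every point of $X_{-y}$ is at least $3.1\rho$ from $z$, and so at least $2.1\rho$ from every point of the ball. Thus all support points in the ball have label $y$. If the ball contains a sample point, then $d_y\le2\rho<d_{-y}$ throughout it, and $\mathcal F_Z$ makes no error there.

The probability that the sample misses some ball of mass at least $\epsilon/S$ is at most
$$S(1-\epsilon/S)^N\le Se^{-N\epsilon/S}\le\delta.$$
Outside this event, errors occur only in balls of mass less than $\epsilon/S$, whose total mass is at most $\epsilon$. ∎
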